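# Exact Weighted-Tempered Gibbs Sampling without Scanning the Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted-Tempered Gibbs Sampler (wTGS) for Bayesian variable selection computes $P$ conditional posterior inclusion probabilities (PIPs) per iteration, one for each covariate. Its subset and variable-complexity versions compute only $S\ll P$ of them, but they alter the chain or slow it down. We design a variable-complexity sampler that reproduces the trajectory of wTGS itself. At stationarity it needs at most five conditional PIPs per iteration on average. Its other work consists of polylogarithmically many regressions and $\tilde O(\Lambda+P/N^2)$ operations on vectors of length $N$, the sample size. Here $\Lambda$ is the mean sum of squared partial correlations between the covariates being flipped and all the others. The result holds for every design and every response once $N$ exceeds a squared logarithm. Under the Strong Exponential Time Hypothesis, the exponent of $\Lambda$ cannot be lowered. For random designs in which each covariate depends on fewer than $d$ others, however strongly, a second sampler reproduces wTGS with $O(d)$ conditional PIPs per iteration and no further scanning.

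## 1 Introduction

Bayesian variable selection (BVS) places a posterior distribution on the subsets of $P$ covariates and summarises it by posterior inclusion probabilities. These are usually computed by Markov chain Monte Carlo (MCMC). The ordinary Gibbs sampler spends most of its time on irrelevant covariates and moves slowly between correlated ones. The wTGS of Zanella and Roberts [18] addresses both problems by using the conditional PIPs of all covariates to choose the next flip. Unless the $P\times P$ Gram matrix can be stored, a typical iteration therefore reads the whole $N\times P$ design.

Two ways of avoiding this scan have been proposed. Subset wTGS [9] looks at $S$ covariates per iteration and is a different Markov chain. Variable-complexity wTGS (VC-wTGS) [15] requires only that the *expected* number of conditional PIPs be $S$. It makes a full wTGS step with probability $S/P$ and otherwise waits, and the variance bound given for it is $O((P/S)^2\log T/T)$ after $T$ iterations. Jankowiak [9, Section 8] asks for methods that reach $N$ and $P$ in the tens of millions, and suggests screening and caching.

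Other fast samplers use adaptive proposals [8], reuse linear algebra within a full sweep [4], or accept an approximate target [2]. A separate line of work bounds the number of iterations of informed samplers [19], or gives polynomial-time samplers for independent Gaussian covariates [10, 11]. To our knowledge, no earlier method runs wTGS itself without visiting all $P$ covariates per move.

In this paper we give such a method. The key observation is that wTGS is reversible, so small changes in the log-odds of the covariates add up in squares. Cached odds therefore stay accurate much longer than the triangle inequality suggests. Our contributions are as follows.

- For an arbitrary dataset, we simulate wTGS with $\tilde O(\Lambda+P/N^2)$ vector operations per iteration instead of $P$ (Theorem 1). The factor $P/S$ disappears from the variance.
- Under a sparse eigenvalue condition, we bound $\Lambda$ by the average linkage disequilibrium (LD) score [6] of the selected covariates. For every design, if the response comes from the model with prior mean size $k$, then $\Lambda=\tilde O(P/k^{1/4})$ on average (Proposition 1).
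- We show, conditionally, that $\Lambda$ cannot be replaced by $\Lambda^{1-\epsilon}$ (Theorem 2).
- For locally dependent random designs, with exact collinearity allowed, we reduce the cost to $O(d)$ conditional PIPs per iteration once $N$ is nearly linear in $k$ (Theorem 3).

Several tools are borrowed. Thinning is due to [12], and it is combined with cached rate bounds in chemical kinetics [14]. Dyadic refresh schedules and trees of sketches [1] are used in interior point methods [5, 7], where the drift is controlled by the triangle inequality. We replace that step by Ball's Markov type inequality [3]. Theorem 3 uses the cavity method [13] and, as in [10], the fact that a posterior draw has the law of the true parameter.

The paper is theoretical and reports no experiments. We have not optimised logarithmic factors, and we make no claim about how fast wTGS mixes.

## 2 Preliminaries

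### 2.1 Mathematical Backgrounds

The letters $C,c$ denote positive constants. They are absolute except in Section 3.5 and Appendix E.

**Lemma 1** ([3]). *Let $(Z_n)$ be a stationary reversible Markov chain on a finite set, and let $F$ take values in a Euclidean space. Then*
$$\mathbb E\|F(Z_m)-F(Z_0)\|^2\le m\,\mathbb E\|F(Z_1)-F(Z_0)\|^2 .$$

This follows from the spectral theorem, since $1-\lambda^m\le m(1-\lambda)$ on $[-1,1]$. The next lemma is a case of Bernstein's inequality [16, Theorem 2.8.2].

**Lemma 2.** *For a matrix $A$, independent standard Gaussian vectors $g_1,\dots,g_m$ and $0<t\le1$,*
$$\mathbb P\Big(\Big|\frac1m\sum_{a=1}^m\|Ag_a\|^2-\|A\|_F^2\Big|>t\|A\|_F^2\Big)\le2e^{-cmt^2}.$$

### 2.2 Problem Set-up

The dataset is $\mathcal D=(X,Y)$, where $X$ has columns $x_1,\dots,x_P\in\mathbb R^N$ and $P\ge2$. We use the model of [9, 15]:

- $\gamma_j\sim\mathrm{Bern}(h)$ independently, with $0<h\le1/2$;
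- $\sigma^2\sim\mathrm{InvGamma}(\nu_0/2,\nu_0\lambda_0/2)$;
- $\beta_\gamma\sim\mathcal N(0,\sigma^2\tau^{-1}I)$, and the other coefficients are zero;
- $Y\sim\mathcal N(X\beta,\sigma^2I)$.

We identify $\gamma$ with a subset of $[P]$ and write $\gamma+j$ and $\gamma-i$ for adding and removing an element. Let $\pi(\gamma)=p(\gamma\mid\mathcal D)$ and $\mathrm{PIP}(i)=\pi(i\in\gamma)$, and put
$$\bar k=\mathbb E_\pi|\gamma|,\qquad k=hP,\qquad \theta=\frac h{1-h},\qquad \nu=N+\nu_0 .$$

It is convenient to write ridge regression as a projection. In $\mathbb R^N\times\mathbb R^P\times\mathbb R$ let
$$\tilde x_j=(x_j,\sqrt\tau e_j,0),\qquad \tilde Y=(Y,0,\sqrt{\nu_0\lambda_0}),$$
and identify $x\in\mathbb R^N$ with $(x,0,0)$. Let $\Pi_\gamma$ project onto the orthogonal complement of $\{\tilde x_i:i\in\gamma\}$. Define
$$D_j(\gamma)=\tau+\|\Pi_\gamma x_j\|^2,\qquad R(\gamma)=\|\Pi_\gamma\tilde Y\|^2,\qquad y_\gamma=\sqrt{\nu/R(\gamma)}\;\Pi_\gamma\tilde Y .$$
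For $j\notin\gamma$, the vector $q_j(\gamma)=\Pi_\gamma\tilde x_j/\sqrt{D_j(\gamma)}$ has unit length. The partial correlations and the scores are
$$\rho_{ij}(\gamma)=\langle q_i(\gamma),q_j(\gamma)\rangle,\qquad z_j(\gamma)=\langle q_j(\gamma),y_\gamma\rangle=\frac{\langle x_j,y_\gamma\rangle}{\sqrt{D_j(\gamma)}} .$$

The marginal likelihood [15, Appendix D] gives
$$\pi(\gamma)\propto\theta^{|\gamma|}\det(I+X_\gamma^TX_\gamma/\tau)^{-1/2}R(\gamma)^{-\nu/2}.\tag{1}$$
Hence the odds of adding $j\notin\gamma$ are
$$b_j(\gamma):=\frac{\pi(\gamma+j)}{\pi(\gamma)}=\mathsf B\big(D_j(\gamma),z_j(\gamma)\big),\qquad \mathsf B(D,z)=\theta\sqrt{\frac\tau D}\Big(1-\frac{z^2}\nu\Big)^{-\nu/2}.\tag{2}$$
The conditional PIP is $b_j/(1+b_j)$.

We measure work in exact arithmetic. A *vector operation* costs $O(N)$. A *regression* applies $\Pi_\gamma$ to one vector, or updates the Cholesky factor of a model after a flip. It costs $O((N+|\gamma|)(1+|\gamma|))$, as does a conditional PIP.

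## 3 Main Results

### 3.1 Introduction to wTGS

As in [15, Theorem 1], we take the weighting function of wTGS to be the conditional PIP. Let
$$2\phi(\gamma)=|\gamma|+\sum_{j\notin\gamma}b_j(\gamma).$$
From $\gamma$, wTGS deletes each $i\in\gamma$ with probability $1/(2\phi)$ and adds each $j\notin\gamma$ with probability $b_j/(2\phi)$. It gives $\gamma$ the importance weight $1/\phi(\gamma)$. Thus wTGS is the jump chain of the *wTGS process*, which has deletion rates $1$ and addition rates $b_j$.

The process is reversible for $\pi$, and $\mathbb E_\pi\sum_{j\notin\gamma}b_j=\bar k$. So the chain $(\gamma_n)$ is reversible for $\mu=\pi\phi/\bar k$. From now on the subscript in $\gamma_n$ is a time index. At stationarity,
$$\mathbb P(\gamma_n=\zeta,\ \gamma_{n+1}=\zeta+i)=\mathbb P(\gamma_n=\zeta,\ \gamma_{n-1}=\zeta+i)=\frac{\pi(\zeta+i)}{2\bar k}.\tag{3}$$

At time $n$, at most one covariate has just left and at most one is about to enter. Let $W_n$ be the span of their residuals:
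$$W_n=\operatorname{span}\{q_i(\gamma_n):i\in(\gamma_{n-1}\cup\gamma_{n+1})\setminus\gamma_n\}.$$
For $j\notin\gamma_n$, let $r_{j,n}$ be the length of the projection of $q_j(\gamma_n)$ on $W_n$. For $j\in\gamma_n$, put $r_{j,n}=0$.

**Definition 1.** The *correlation load* of the dataset is $\Lambda=\mathbb E\sum_jr_{j,n}^2$, computed for the stationary chain.

We always have $1/2\le\Lambda\le P$.

### 3.2 An Exact Variable-Complexity wTGS Scheme

Fix the number of iterations $T$ and an error probability $\delta\in(0,1)$. Put
$$L=\log\frac{PT\,(1+\max_j\|x_j\|^2/\tau)}{h\delta},\qquad H=\lceil\log_2P\rceil,\qquad \eta=\frac{c_1}L,\qquad \varepsilon=\frac{c_2}{L^2}.$$
Here $c_1$ is a small constant and $c_2$ is small relative to $c_1$. Our only assumption is
$$\nu\ge C_0L^2\tag{4}$$
for a large constant $C_0$. The sampler has three components.

**Compressed forms.** The change of a covariate $x$ between models $u$ and $v$ is measured by
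$$\Psi_{u,v}(x)=\|\Pi_ux-\Pi_vx\|^2+L^{-1}\langle x,y_u-y_v\rangle^2 .$$
We *compress* a form $\|Ax\|^2$ to $m^{-1}\sum_{a\le m}\langle A^Tg_a,x\rangle^2$, using fresh Gaussian vectors $g_a$. For $\Psi_{u,v}$ and for $\|\Pi_ux\|^2$, this takes $O(m)$ regressions. Each later evaluation takes $m$ vector operations.

We use $m=O(L)$ for $\Psi_{u,v}$ and $m=O(L^3)$ for $\|\Pi_ux\|^2$. A compression *succeeds* if it is accurate at all of $x_1,\dots,x_P$, within a factor $2$ in the first case and $1\pm c_2/L$ in the second.

**The cache.** The cache follows the larger of the last two models,
$$u_n=\gamma_{n-1}\cup\gamma_n .$$
This matters because deleting a strong signal may change all the odds for a single step. For each $j\notin u_n$ the cache holds a pair $(\tilde D_j,\tilde z_j)$. To *refresh* $j$, we set $\tilde D_j$ to $\tau$ plus the compressed value of $\|\Pi_{u_n}x_j\|^2$, and we set $\tilde z_j=\langle x_j,y_{u_n}\rangle/\tilde D_j^{1/2}$.

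**Pooled covariates.** Place $[P]$ at the leaves of a binary tree of depth at most $H$. Draw standard Gaussians $g_{ja}$ once, for $j\in[P]$ and $a\le m=O(L)$. Each node $v$ stores the $m$ vectors
$$\sum_{j\text{ cached, below }v}g_{ja}\,x_j/\tilde D_j^{1/2}.$$
Changing one cache entry takes $O(L^2)$ vector operations in this tree.

For a nonnegative quadratic form $Q$, the routine $\mathrm{Search}(Q)$ starts at the root. It opens a node if the average of $Q$ over the node's vectors is at least $\varepsilon^2/2$, and then examines the children. It returns the opened leaves $j$ with $Q(x_j)\ge\varepsilon^2\tilde D_j$.

---

**Algorithm 1 (ALG 1): Exact variable-complexity wTGS**

**Input:** $\mathcal D$, the hyperparameters, $T$, $\delta$, and a starting model $\gamma_{-1}$.

**Initialization:** Draw $\gamma_0$ by an ordinary wTGS step.

**For** $n=0,\dots,T-1$:

1. *Update the cache.* Remove the entries that belong to $u_n$.
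   - If $2^H$ divides $n$, refresh every $j\notin u_n$.
   - Otherwise, for each $\ell\ge0$ such that $2^\ell$ divides $n$, run Search on the compression of $\Psi_{u_n,u_{n-2^\ell}}$. Then refresh all covariates found, and the element of $u_{n-1}\setminus u_n$ if there is one.
2. *Bound the odds.*
   - If some $|\tilde z_j|>5\sqrt L$, set $a_j=b_j(\gamma_n)$ for all $j\notin\gamma_n$.
   - Otherwise, if $\gamma_n=u_n$, set $a_j=2\mathsf B(\tilde D_j,\tilde z_j)$.
   - Otherwise $\gamma_n=u_n-i$. Set $a_i=b_i(\gamma_n)$ and run Search on $x\mapsto\langle x,q_i(\gamma_n)\rangle^2$. For each $j$ found, let $\hat b_j$ be (5) below, evaluated at $(D,z)=(\tilde D_j,\tilde z_j)$. For the other $j\notin u_n$, let $\hat b_j=\mathsf B(\tilde D_j,\tilde z_j)$. Set $a_j=2\hat b_j+a_i/P$.
3. *Move.* Propose each deletion at rate $1$ and each addition at rate $a_j$. Accept a deletion always, and an addition with probability $\min(1,b_j(\gamma_n)/a_j)$. The first accepted proposal gives $\gamma_{n+1}$. Let $w_n$ be twice the elapsed time.

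**Output:** $\{w_n,\gamma_n\}_{n=0}^{T-1}$.

---

The bounds $a_j$ are not listed one by one. The values $\mathsf B(\tilde D_j,\tilde z_j)$ are kept in a tree of partial sums, together with a count of the entries with $|\tilde z_j|>5\sqrt L$. The term $a_i/P$ is a uniform mixture component. So a proposal, or a change to one value, takes $O(L)$ scalar operations.

Step 2 uses the following identity. Let $u=\gamma+i$ and $j\notin u$, and put
$$D=D_j(u),\quad z=z_j(u),\quad p=\langle x_j,q_i(\gamma)\rangle,\quad (\rho,s)=\frac{(p,\sqrt D)}{\sqrt{D+p^2}},\quad w=\frac{z_i(\gamma)}{\sqrt{1-z_i(\gamma)^2/\nu}} .$$
Then
$$b_j(\gamma)=b_i(\gamma)\sqrt{\frac{D_i(\gamma)}{D+p^2}}\;\Big(1+\frac{(ws-z\rho)^2-z^2}\nu\Big)^{-\nu/2}.\tag{5}$$
We verify (5) in Appendix A.

### 3.3 Theoretical Bounds for Algorithm 1

Call the algorithm *ideal* if Search is replaced by a scan that returns every cached $j$ with $Q(x_j)\ge\varepsilon^2\tilde D_j$. We first show that its cache is accurate.

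**Lemma 3.** *In the ideal algorithm, as long as all compressions succeed, the following holds after Step 1 for every $j\notin u_n$:*
$$\Big|\sqrt{D_j(u_n)/\tilde D_j}-1\Big|\le\eta,\qquad |z_j(u_n)-\tilde z_j|\le\eta\big(\sqrt L+|\tilde z_j|\big).\tag{6}$$

*Proof.* Let $m\le n$ be the last time at which $j$ was refreshed. The interval $[m,n]$ splits into at most $2H$ intervals $[t-2^\ell,t]$ with $2^\ell\mid t$ and $m<t\le n$. Since $j$ was not returned at time $t$, we have $\Psi_{u_t,u_{t-2^\ell}}(x_j)\le2\varepsilon^2\tilde D_j$ for each of them.

The function $\sqrt{\Psi_{u,v}(x_j)}$ satisfies the triangle inequality in $(u,v)$. Hence
$$\Psi_{u_n,u_m}(x_j)^{1/2}\le3H\varepsilon\,\tilde D_j^{1/2}\le(Cc_2/L)\,\tilde D_j^{1/2}.$$
The left side bounds both $|D_j(u_n)^{1/2}-D_j(u_m)^{1/2}|$ and $L^{-1/2}|\langle x_j,y_{u_n}-y_{u_m}\rangle|$. Since $\tilde D_j=(1\pm c_2/L)D_j(u_m)$, (6) follows. ∎

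An accurate cache gives valid and efficient bounds, even after the deletion of an arbitrarily strong signal. The proof is in Appendix A.

**Lemma 4.** *If (6) holds, then $a_j\ge b_j(\gamma_n)$ for all $j\notin\gamma_n$, and $\sum_ja_j\le4\sum_jb_j(\gamma_n)$.*

Next we bound the cost of a search. The *mass* of a node is the sum of $Q(x_j)/\tilde D_j$ over the cached $j$ below it. Let
$$\mathsf m(Q)=\sum_{j\text{ cached}}\min\big(1,Q(x_j)/\tilde D_j\big).$$

**Lemma 5.** *Suppose that the average of $Q$ at every node is within a factor $2$ of the node's mass. Then Search agrees with the scan. For the forms used in ALG 1, searching and processing the returned covariates takes $O(L^2+L^7\mathsf m(Q))$ vector operations.*

*Proof.* Every ancestor of a leaf returned by the scan has mass at least $\varepsilon^2$, so it is opened. Conversely, an opened node has mass at least $\varepsilon^2/4$, so its leaves contribute at least $\varepsilon^2/4$ to $\mathsf m(Q)$. Thus at most $4(H+1)\varepsilon^{-2}\mathsf m(Q)$ nodes are opened. Examining a node takes $O(L^2)$ vector operations. Finally, at most $\varepsilon^{-2}\mathsf m(Q)$ covariates are returned, and each takes $O(L^3)$ vector operations. ∎

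The next lemma is the main estimate. It says that the total change over $m$ iterations grows linearly in $m$. Put
$$\Lambda_*=\Lambda+PL^2/\nu^2,$$
and call a model $u$ *calm* if $|z_j(u)|\le4\sqrt L$ for all $j\notin u$.

**Lemma 6.** *For stationary wTGS, $\mathbb P(u_n\text{ is not calm})\le P^{-6}$. Moreover, for every $m\ge1$,*
$$\mathbb E\sum_{j\notin u_{n-1}\cup u_n}\min\Big(1,\frac{\Psi_{u_n,u_{n-m}}(x_j)}{D_j(u_{n-1})}\Big)\le Cm\Lambda_* .\tag{7}$$

The proof is in Appendix B. The triangle inequality alone would give $m^2$ in (7), and a cost of order $\sqrt{P\Lambda_*}$ per iteration. Lemmas 3–6 lead to our main theorem.

**Theorem 1.** *Let $\mathcal D$ be any dataset satisfying (4).*

*(a) From any starting model, ALG 1 can be coupled with wTGS so that, with probability at least $1-\delta$, both visit the same models and $w_n=E_n/\phi(\gamma_n)$ for all $n<T$. Here the $E_n$ are independent standard exponential variables, independent of the wTGS trajectory.*

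*(b) Suppose that the starting model has law $\mu$. After a set-up cost of $P$ conditional PIPs and $O(PL^3)$ vector operations, the expected work per iteration done on the event in (a) is at most*
$$5\text{ conditional PIPs},\qquad O(L^3)\text{ regressions},\qquad O(L^8\Lambda_*)\text{ vector operations}.$$
*If the starting law is at most $M\mu$, these three bounds are multiplied by $M$.*

*Proof.* Consider the ideal algorithm. By Lemma 2 and a union bound, all its compressions succeed with probability at least $1-\delta/2$. Until one fails, Lemmas 3 and 4 give $a_j\ge b_j$. Accepted proposals then arrive at exactly the rates of the wTGS process. So $\gamma_{n+1}$ has the wTGS law, and the elapsed time is an independent exponential variable with rate $2\phi(\gamma_n)$.

The ideal algorithm does not use the pooling variables $g_{ja}$, so its forms and caches are independent of them. It makes $O(TH)$ searches in a tree with $O(P)$ nodes. By Lemma 2, the hypothesis of Lemma 5 holds in all these searches with probability at least $1-\delta/2$. On that event, induction over the searches shows that ALG 1 coincides with the ideal algorithm. This proves (a).

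For (b), Lemma 4 shows that Step 3 makes at most four proposals in expectation. Step 2 computes $b_i$ only after a deletion, which has probability $1/2$. By (6), it computes all the odds only if $u_n$ is not calm. The expected number of conditional PIPs is therefore at most $4+\frac12+P^{-5}<5$. The compressions take $O(L^3)$ regressions per iteration.

During the searches of Step 1, the cache satisfies (6) for $u_{n-1}$. By Lemma 6, a search at level $\ell$ has expected $\mathsf m(Q)$ at most $C2^\ell\Lambda_*$. Such a search occurs once every $2^\ell$ iterations. By Lemma 5, each of the $H$ levels thus costs $O(L^7\Lambda_*)$ vector operations per iteration.

For the search in Step 2, write $\rho=\rho_{ij}(\gamma_n)$. Covariate $j$ contributes at most
$$2\min\big(1,\rho^2/(1-\rho^2)\big)\le4\rho^2\le4r_{j,n}^2$$
to $\mathsf m(Q)$, so this search costs $O(L^7\Lambda)$ in expectation. The full refreshes after the first cost $O(L^3)$ per iteration. Finally, a starting law at most $M\mu$ gives a path law at most $M$ times the stationary one. ∎

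**Remark 1 (variance).** We estimate $\mathbb E_\pi f$ by $\sum_nw_nf(\gamma_n)/\sum_nw_n$. Taking $f$ to be the conditional PIP of covariate $i$ gives the Rao-Blackwellized estimator, for one more evaluation per iteration and per covariate of interest. The indicators $f=\mathbf 1\{i\in\gamma\}$ are available for all $i$ at once.

The only difference from wTGS is the factor $E_n$. It can be replaced by a mean of $m$ exponentials by repeating Step 3 $m$ times. With $\bar f=f-\mathbb E_\pi f$, conditioning on the stationary trajectory then gives
$$\operatorname{Var}\sum_{n<T}\frac{E_n\bar f(\gamma_n)}{\phi(\gamma_n)}=\operatorname{Var}\sum_{n<T}\frac{\bar f(\gamma_n)}{\phi(\gamma_n)}+\frac Tm\,\mathbb E_\mu\frac{\bar f^2}{\phi^2}.$$
So the asymptotic variance is that of wTGS plus $1/m$ times that of importance sampling with independent draws from $\mu$.

We now bound $\Lambda$. Let $G_{ij}=\langle\tilde x_i,\tilde x_j\rangle/(\|\tilde x_i\|\|\tilde x_j\|)$, and let $\mathrm{LD}(i)=\sum_jG_{ij}^2$ be the LD score of covariate $i$. The proof of the next result is in Appendix C.

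**Proposition 1.** *(a) Suppose that all principal submatrices of $G$ of order at most $K+1$ have eigenvalues at least $\kappa>0$. Then, for every response,*
$$\Lambda\le\kappa^{-4}\,\frac{\sum_i\mathrm{PIP}(i)\,\mathrm{LD}(i)}{\sum_i\mathrm{PIP}(i)}+\frac P{\bar k}\,\mathbb E_\pi\big[|\gamma|\,\mathbf 1\{|\gamma|>K\}\big].$$

*(b) For every design, if $Y$ is drawn from the model, then*
$$\mathbb E[\bar k\Lambda]\,/\,\mathbb E[\bar k]\le\sqrt{2L}\;P/k^{1/4}.$$

**Remark 2.** For independent standardised covariates, $\mathrm{LD}(i)$ is about $1+P/N$. In the setting of (a), with constant $\kappa$ and a negligible last term, an iteration then takes $\tilde O(NK+P)$ arithmetic operations instead of order $NP$. No Gram matrix is formed. The term $P/N$ comes from chance correlations, and Section 3.5 removes it for random designs.

### 3.4 A Lower Bound

The Orthogonal Vectors conjecture concerns two lists of $n$ vectors in $\{0,1\}^{\lceil\log n\rceil^2}$. It states that for no $\epsilon>0$ can a randomised word-RAM algorithm decide in time $O(n^{2-\epsilon})$ whether some vector of the first list is orthogonal to some vector of the second. It follows from the randomised Strong Exponential Time Hypothesis [17].

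**Theorem 2.** *Assume this conjecture and let $\epsilon>0$. No word-RAM algorithm with expected time $O(P^{2-\epsilon})$ simulates $T=10P$ iterations of wTGS from the empty model within total variation distance $1/10$. This holds even on datasets satisfying (4) with $N,L\le(\log P)^{C}$, $\mathbb E_\pi|\gamma|^3\le C$ and $\mu(\emptyset)\ge1/11$.*

The proof is in Appendix D. On these datasets the empty model is a start with $M=11$, and $\Lambda_*\le2P$. So no such algorithm achieves Theorem 1 with $\Lambda_*^{1-\epsilon}$ in place of $\Lambda_*$.

### 3.5 A Scheme for Locally Dependent Covariates

Suppose now that the rows $\mathbf x$ of $X$ are independent and identically distributed. We assume that they are centred, with covariance $\Sigma$ of unit diagonal, and that
$$\mathbb Ee^{\langle\mathbf x,v\rangle}\le e^{\kappa_0^2\,v^T\Sigma v/2}\quad\text{for all }v .$$
We are given a graph on $[P]$ with degrees less than $d$. Any two disjoint sets of covariates with no edge between them are assumed to be independent. The matrix $\Sigma$ is unknown and may be singular.

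For $j\notin A$, let
$$\Theta_j(A,v,s)=\theta\sqrt{\tau/D_j(A)}\,\exp\big(\langle q_j(A),v\rangle^2/2s^2\big).$$
These are the odds of adding $j$ to $A$ when the response is $v$ and $\sigma=s$ is known.

Fix a reference point $(\gamma^\circ,\beta^\circ,\sigma^\circ)$. For $j\notin\gamma$, let $J$ be the connected component of $j$ in the subgraph induced by $\gamma\cup\gamma^\circ\cup\{j\}$. Define the local odds
$$c_j(\gamma)=\Theta_j\big(\gamma\cap J,\ Y-X_{J^c}\beta^\circ_{J^c},\ \sigma^\circ\big).$$

---

**Algorithm 2 (ALG 2): Local variable-complexity wTGS**

Let $a_j=2c_j$ if $c_j<P$, and $a_j=b_j$ otherwise. Compute these bounds at the starting model, and then repeat:

1. Propose each addition at rate $a_j(\gamma)$ and each deletion at rate $1$.
2. Accept the addition of $j$ with probability $\min(1,b_j/a_j)$. Accept the deletion of $i$ with probability $\min\big(1,a_i(\gamma-i)/b_i(\gamma-i)\big)$.
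3. After flipping $i$, recompute $c_j$ for all $j$ in or adjacent to the component of $i$ in $\gamma\cup\gamma^\circ\cup\{i\}$. Then recompute $b_j$ for all $j$ with $c_j\ge P$.

---

The other local odds do not change in Step 3. For every dataset and reference, this process is reversible for $\pi$.

**Theorem 3.** *Fix $A,\alpha,\kappa_0>0$, and let $L_0=\log(NP(1+1/\tau))$. There is $C=C(A,\alpha,\kappa_0)$ with the following property. Let $Y$ be drawn from the model, and suppose that*
$$P\ge C,\qquad k\ge1,\qquad kd^2\le P^{1-\alpha},\qquad \nu_0\le N,\qquad N\ge C(k+L_0)L_0^3 .$$
*Let the reference and the starting model be independent posterior draws. Then, with probability at least $1-P^{-A}$ over the dataset, the following hold for all $t\le P^A$.*

*(a) On $[0,t]$, ALG 2 is within total variation distance $P^{-A}$ of the stationary wTGS process.*

*(b) The expected number of exact or local odds that it computes on $[0,t]$ is at most $2P+(Cd\bar k+P^{-A})t$. For $d=1$, the factor $Cd$ can be replaced by $13$.*

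The wTGS process makes $2\bar kt$ moves on average in this time. So ALG 2 uses $O(d)$ conditional PIPs per wTGS iteration, and about $6.5$ for independent covariates. The proof is in Appendix E.

## Appendix A: Proof of Lemma 4

We first check (5). In its notation, with $z_i=z_i(\gamma)$,
$$D_j(\gamma)=D+p^2,\qquad q_j(\gamma)=\rho\,q_i(\gamma)+s\,q_j(u),\qquad y_\gamma=z_i\,q_i(\gamma)+\sqrt{1-z_i^2/\nu}\;y_u .$$
Hence
$$z_j(\gamma)=\rho z_i+sz\sqrt{1-z_i^2/\nu}=(\rho w+sz)\sqrt{1-z_i^2/\nu}.\tag{8}$$
Since $(1-z_i^2/\nu)^{-1}=1+w^2/\nu$, we get
$$\frac{1-z_j(\gamma)^2/\nu}{1-z_i^2/\nu}=1+\frac{w^2-(\rho w+sz)^2}\nu .$$
Now (5) follows from (2) and the identity $(\rho w+sz)^2+(ws-z\rho)^2=w^2+z^2$.

Write $u=u_n$ and $\gamma=\gamma_n$. The lemma is trivial if some $|\tilde z_j|>5\sqrt L$, so assume otherwise. Then $|z_j(u)|\le6\sqrt L$ by (6). For $|z|\le7\sqrt L$, condition (4) gives $|\partial_z\log\mathsf B|\le C\sqrt L$. Therefore
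$$\log\big(b_j(u)/\mathsf B(\tilde D_j,\tilde z_j)\big)=O(\eta L)=O(c_1).\tag{9}$$
This settles the case $\gamma=u$.

Let $\gamma=u-i$ and $j\notin u$. We claim that either $\hat b_j/b_j(\gamma)\in[1/2,2]$, or both numbers are at most $b_i(\gamma)/P$. Note that replacing $(D,z)$ by $(\tilde D_j,\tilde z_j)$ multiplies each of $\rho$, $s$ and $D+p^2$ by $1+O(\eta)$. It changes $z$ by $O(\eta\sqrt L)$.

*Case 1: $|w|s\ge20\sqrt L$.* For both the true and the cached values,
$$(ws-z\rho)^2-z^2\ge(13^2-6^2)L=133L .$$
By (4), the last factor of (5) is at most $e^{-33L}$. The square root in (5) is at most $e^L$. So both versions of (5) are at most $b_i(\gamma)/P$. In addition,
$$\mathsf B(\tilde D_j,\tilde z_j)\le\theta e^{25L},\qquad b_i(\gamma)\ge\theta e^{-L}(1+w^2/\nu)^{\nu/2}\ge\theta e^{99L}.$$
Thus the claim holds whether or not $j$ was returned.

*Case 2: $|w|s<20\sqrt L$ and $j$ was returned.* The quantity $(ws-z\rho)^2-z^2$ is $O(L)$, and the replacement changes it by $O(\eta L)$. So the logarithm of (5) changes by $O(c_1)$.

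*Case 3: $|w|s<20\sqrt L$ and $j$ was not returned.* Then $\rho^2\le2\varepsilon^2$ and $|z_i|\le|w|\le21\sqrt L$. By (8),
$$|z_j(\gamma)-z|\le C(\varepsilon\sqrt L+L^{3/2}/\nu).$$
Hence $\log(b_j(\gamma)/b_j(u))=O(\varepsilon L+L^2/\nu)$, and the claim follows from (4) and (9).

The claim gives $b_j\le a_j\le4b_j+3b_i/P$ for all $j\notin u$. Summing over $j$ and adding $a_i=b_i$ proves the lemma. ∎

## Appendix B: Proof of Lemma 6

**Calm models.** If $u$ is not calm, (2) gives $b_j(u)\ge e^{-L}e^{8L}$ for some $j$. Since $\mathbb E_\pi\sum_jb_j=\bar k$, such models have posterior mass at most $\bar ke^{-7L}$. By (3), $\mathbb P(u_n=u)=|u|\pi(u)/\bar k$. So $u_n$ fails to be calm with probability at most $Pe^{-7L}\le P^{-6}$.

Define $F=(F_j)_{j\in[P]}$ by
$$F_j(u)=\big(q_j(u),\,z_j(u)/\sqrt L\big)$$
if $u$ is calm and $j\notin u$, and by $F_j(u)=0$ otherwise. Then $\|F_j\|^2\le17$.

**One step.** Put $\zeta=\gamma_t$, $u=u_t$, $u'=u_{t+1}$ and $r=r_{j,t}$. We claim that if $u$ and $u'$ are calm, then
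$$\|F_j(u)-F_j(u')\|\le C(r+L/\nu).\tag{10}$$
This is clear if $j\in\zeta$ or $r^2>1/2$. Otherwise $j\notin u\cup u'$, and
$$(1-r^2)D_j(\zeta)=D_j(u\cup u')\le D_j(u),\,D_j(u')\le D_j(\zeta).\tag{11}$$
Both $\Pi_u\tilde x_j$ and $\Pi_{u'}\tilde x_j$ are within $r\sqrt{D_j(\zeta)}$ of $\Pi_\zeta\tilde x_j$. Hence $\|q_j(u)-q_j(u')\|\le Cr$.

To compare the scores, we pass through $u\cup u'$, because $\zeta$ need not be calm. The model $u\cup u'$ adds at most one covariate to the calm model $u$. Therefore
$$\|\Pi_u\tilde Y-\Pi_{u\cup u'}\tilde Y\|^2=R(u)-R(u\cup u')\le16L\,R(u)/\nu ,$$
and the same holds for $u'$. It follows that $R(u')/R(u)=1+O(L/\nu)$. It also follows that the vector $v=\Pi_u\tilde Y-\Pi_{u'}\tilde Y$ has norm at most $C\sqrt{LR(u)/\nu}$.

Since $v\in W_t$, we have $|\langle\tilde x_j,v\rangle|\le r\sqrt{D_j(\zeta)}\,\|v\|$. Insert these bounds and (11) into
$$z_j(u)=\frac{\sqrt\nu\,\langle\tilde x_j,\Pi_u\tilde Y\rangle}{\sqrt{D_j(u)R(u)}},$$
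and use $|z_j(u')|\le4\sqrt L$. We obtain $|z_j(u)-z_j(u')|\le C\sqrt L\,(r+L/\nu)$, which proves (10).

Squaring (10), summing over $j$ and adding the contribution of models that are not calm gives
$$\Delta^2:=\mathbb E\|F(u_{t+1})-F(u_t)\|^2\le C\Lambda_* .$$

**Many steps.** By reversibility, $u_t$ and $u_{t+1}$ are independent and identically distributed given $\gamma_t$. Let $\bar F(\gamma_t)$ be the common conditional mean of $F(u_t)$ and $F(u_{t+1})$. Each of these two vectors is at $L^2$ distance $\Delta/\sqrt2$ from $\bar F(\gamma_t)$.

Passing through $F(u_{t+1})$, we see that $\bar F(\gamma_t)$ and $\bar F(\gamma_{t+1})$ are at $L^2$ distance at most $\sqrt2\Delta$. Lemma 1, applied to $\bar F$, now yields
$$\mathbb E\|F(u_n)-F(u_{n-m})\|^2\le2(1+\sqrt m)^2\Delta^2\le Cm\Lambda_* .\tag{12}$$

**Conclusion.** Let $V_j=\sum_{t=n-m}^{n-1}r_{j,t}^2$, so that $\mathbb E\sum_jV_j=m\Lambda$. If $V_j\ge1/2$, the $j$th term of (7) is at most $2V_j$.

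Suppose that $V_j<1/2$ and $j\notin u_n$. Then $j$ lies in none of $u_{n-m},\dots,u_n$, because $j\in u_t\setminus u_{t+1}$ would force $r_{j,t}=1$. By (11), the values of $D_j$ at these models differ by a factor at most $e^{2V_j}$. For calm $u$ with $j\notin u$,
$$\big(\Pi_u\tilde x_j,\ \langle x_j,y_u\rangle/\sqrt L\big)=\sqrt{D_j(u)}\,F_j(u).$$
So if $u_n$ and $u_{n-m}$ are calm,
$$\Psi_{u_n,u_{n-m}}(x_j)/D_j(u_{n-1})\le C\|F_j(u_n)-F_j(u_{n-m})\|^2+CV_j .$$
The event that one of them is not calm contributes at most $2P^{-5}$ to (7). Summing over $j$ and using (12) completes the proof. ∎

## Appendix C: Proof of Proposition 1

**(a)** A Schur complement of a matrix with eigenvalues at least $\kappa$ has the same property. So for $|\gamma_n|<K$, the Gram matrix of the unit vectors that span $W_n$ has eigenvalues at least $\kappa$. Hence $r_{j,n}^2\le\kappa^{-1}\sum_i\rho_{ij}(\gamma_n)^2$, where $i$ runs over the indices of these vectors. By (3),
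$$\bar k\Lambda\le\kappa^{-1}\,\mathbb E_\pi\Big[\mathbf 1\{|\gamma|\le K\}\sum_{i\in\gamma}\sum_{j\notin\gamma-i}\rho_{ij}(\gamma-i)^2\Big]+P\,\mathbb E_\pi\big[|\gamma|\mathbf 1\{|\gamma|>K\}\big].$$

The term $j=i$ equals $1=G_{ii}^2$. For $j\notin\gamma$, let $v=G_{\gamma\gamma}^{-1}G_{\gamma j}$. Then $\rho_{ij}(\gamma-i)^2$ equals $v_i^2$ times a ratio of two residual variances, each in $[\kappa,1]$. Therefore
$$\sum_{i\in\gamma}\rho_{ij}(\gamma-i)^2\le\kappa^{-1}\|v\|^2\le\kappa^{-3}\sum_{i\in\gamma}G_{ij}^2 .$$
Summing over $j$ proves (a).

**(b)** Let $\lambda(\zeta)$ be the Frobenius norm of the matrix $(\rho_{ij}(\zeta))_{i,j\notin\zeta}$. It bounds the largest eigenvalue, so $\sum_jr_{j,n}^2\le\lambda(\gamma_n)\dim W_n$. By (3),
$$\bar k\Lambda\le\sum_\zeta\sum_{i\notin\zeta}\pi(\zeta+i)\lambda(\zeta).$$
Averaging over $Y$ replaces $\pi$ by the prior $p_0$, and gives $\mathbb E\bar k=k$. The value $p_0(\zeta+i)$ does not depend on $i$. So the Cauchy–Schwarz inequality yields
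$$\big(\mathbb E[\bar k\Lambda]\big)^2\le kP\cdot I,\qquad I:=\mathbb E_{p_0}\sum_{i\in\gamma}\sum_{j\notin\gamma-i}\rho_{ij}(\gamma-i)^2 .$$

The function $\Phi(\gamma)=\sum_{j\in[P]}\log(D_j(\gamma)/\tau)$ is decreasing and takes values in $[0,PL]$. For $j\notin\gamma$ we have $\rho_{ij}(\gamma-i)^2\le\log(D_j(\gamma-i)/D_j(\gamma))$. Since $p_0$ is a product measure,
$$I\le k+\mathbb E_{p_0}\sum_{i\in\gamma}\big[\Phi(\gamma-i)-\Phi(\gamma)\big]=k-\frac{\operatorname{Cov}_{p_0}(\Phi,|\gamma|)}{1-h}\le k+PL\sqrt k\le2PL\sqrt k .$$
This proves (b). ∎

## Appendix D: Proof of Theorem 2

Let the two lists lie in $\{0,1\}^m$ with $m=\lceil\log n\rceil^2$. If there are more than $n$ orthogonal pairs, testing $O(n)$ random pairs finds one with probability at least $0.9$. So assume that there are at most $n$.

Replace each $a$ in the first list by $(a,\mathbf 1-a,0)/\sqrt m$, and each $b$ in the second by $(b,0,\mathbf 1-b)/\sqrt m$. These are unit vectors. The product $\langle a,b\rangle$ is zero for an orthogonal pair and at least $1/m$ otherwise. Take $P=2n$, $\tau=1/100$ and
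$$x_a=(10,\,1,\,a/10),\qquad x_b=(0,\,1,\,-b/10),\qquad Y=(10,0,0).$$

**Residuals.** Put $R_0=R-\nu_0\lambda_0\in[0,100]$ and $\psi(v)=100v/(100+v)$. Direct projection gives
$$R_0(\{a\})=\psi(1.02),\qquad R_0(\{a,b\})=\psi\Big(1.02-\frac{(1-\langle a,b\rangle/100)^2}{1.02}\Big).$$
Models with no vector from the first list have $R_0=100$. Models $\{a,a'\}$ have $R_0\ge100/101$, as the first two coordinates show.

Let $p\in(0.97,0.971)$ be the decrease in $R_0$ from $\{a\}$ to an orthogonal pair $\{a,b\}$. Call the singletons $\{a\}$ and the orthogonal pairs *optimal*. On optimal models, $R_0(\gamma)+p|\gamma|$ takes one common value, which is less than $1.98$.

A non-orthogonal pair $\{a,b\}$ exceeds this value by at least $1/(100m)$. Models with $|\gamma|\ge3$ exceed it by at least $0.97|\gamma|-1.98$. Together with the bounds above, this shows that every non-optimal model exceeds it by at least $c(1+|\gamma|)/m$.

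**The posterior.** Let $B=\lceil Cm\log n\rceil$. Choose $\nu_0$ and $\lambda_0$ so that $\nu=C'B^2$ and $\nu_0\lambda_0=\nu/B$. Up to a common constant,
$$R(\gamma)^{-\nu/2}=e^{-BR_0(\gamma)/2+O(1)} .$$
The determinant factor in (1) is at most $1$. It is an absolute constant on each of the two types of optimal model. So we can compute $\theta=\Theta(e^{-Bp/2})$ such that $\pi(\{a,b\})/\pi(\{a\})\in[1,2]$ for orthogonal pairs. For large $C$, the non-optimal models have total mass at most
$$\pi(\{a\})\sum_{s\ge0}O(n)^{s+1}e^{-cB(1+s)/2m}\le n^{-3}\pi(\{a\}).$$
We have $L=O(B)$, so (4) holds for large $C'$. Also $\mathbb E_\pi|\gamma|^3=O(1)$, and
$$\mu(\emptyset)=\frac{\sum_j\pi(\{j\})}{2\bar k}\ge\frac n{2(n+4n+2n^{-2})}\ge\frac1{11}.$$

**The reduction.** From $\emptyset$, wTGS moves to a uniform singleton $\{a\}$, except with probability at most $n^{-3}$. From $\{a\}$, with the same exception, it either returns to $\emptyset$ or adds an orthogonal partner. If a partner exists, adding one is at least as likely as returning.

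So if there is an orthogonal pair, one is visited within $20n$ iterations with probability at least $1-e^{-5}-o(1)$. Run the supposed simulator, stop it at ten times its expected time bound, and check each pair that it visits. This solves Orthogonal Vectors with probability at least $2/3$ in time $n^{2-\Omega(\epsilon)}$, contrary to the conjecture. ∎

## Appendix E: Proof of Theorem 3

Here "with high probability" means with probability at least $1-P^{-A'}$, where $A'$ is any fixed number and the constants may depend on it. Put $K=C(k+L_0)$ and $\chi=\sqrt{KL_0/N}$. By the assumption on $N$, we may take $\chi L_0$ to be as small as we wish. Let $\mathsf P_J$ be the projection onto the column span of $X_J$.

Let $(\gamma,\beta,\sigma)$ and $(\gamma^\circ,\beta^\circ,\sigma^\circ)$ be independent posterior draws. Each of them, together with $\mathcal D$, has the joint law of the true parameter and the data. In particular, given $(X,\beta,\sigma)$, the residual $\xi=Y-X\beta$ has law $\mathcal N(0,\sigma^2I)$. The analogous statement holds for $\xi^\circ=Y-X\beta^\circ$.

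**Step 1: typical behaviour.** The following hold with high probability.

1. For all $v$ with at most $2K$ nonzero entries, $\frac12Nv^T\Sigma v\le\|Xv\|^2\le2Nv^T\Sigma v$.
2. We have $|\gamma|\le K$, $\|\xi\|=\sigma\sqrt N(1+O(\chi))$, and $\|\mathsf P_J\xi\|\le C\sigma\sqrt{|J|L_0}$ for all $J$. The same holds for the reference.
3. For every $j$, the component of $j$ in $\gamma\cup\gamma^\circ\cup\{j\}$ has at most $m$ elements, where $m$ is a constant.

Item 1 is the singular value bound for sub-Gaussian matrices [16, Theorem 4.6.1]. We apply it after whitening on the range of each principal submatrix of $\Sigma$, and take a union bound. Item 2 follows from binomial and chi-squared tail bounds.

If item 3 fails, then one of the two draws has at least $m/2$ elements in a connected set of size $m+1$. There are at most $P(ed)^m$ such sets. So the failure probability is at most $4P(2ed\sqrt h)^m\le4P(2eP^{-\alpha/2})^m$. For $d=1$ we can take $m=1$.

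Since $X(\beta-\beta^\circ)=\mathsf P_{\gamma\cup\gamma^\circ}(\xi^\circ-\xi)$, item 2 gives
$$\sigma/\sigma^\circ=1+O(\chi),\qquad \|X(\beta-\beta^\circ)\|\le C\sigma^\circ\sqrt{KL_0}.\tag{13}$$

Let $\partial J$ be the set of neighbours of $J$ outside $J$. Call $J$ *isolated* if $|J|\le m$ and $\gamma\cup\gamma^\circ$ does not meet $\partial J$. For such $J$, put
$$O=[P]\setminus(J\cup\partial J),\qquad e=X_O(\beta-\beta^\circ)_O,\qquad w=X_J(\beta-\beta^\circ)_J .$$
Since $\Sigma_{JO}=0$, item 1 and (13) give $\|e\|\le\varrho:=C\sigma^\circ\sqrt{KL_0}$.

**Step 2: a cavity bound.** We show that, with high probability, every isolated $J$ satisfies
$$\|\mathsf P_Je\|\le C\sigma^\circ\chi\sqrt{L_0}.\tag{14}$$

Fix $J$, and regard the reference as the true parameter. Condition on it, on $\xi^\circ$ and on $X_O$. The matrix $X_J$ is independent of all of these. For $s>0$, let $\mu_s$ be the probability law on $\beta_O$ proportional to
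$$p(d\beta_O\mid\sigma=s)\,\exp\big(-\|\xi^\circ-e\|^2/2s^2\big)\,\mathbf 1\{\|e\|\le\varrho\},$$
where $p$ denotes the prior. This law does not involve $X_J$. Define
$$M(e)=\sup\{\langle X_Jv,e\rangle:Nv^T\Sigma_{JJ}v\le1\}.$$

For fixed $e$, $M(e)$ is the norm of at most $m$ sub-Gaussian coordinates, each of scale $\kappa_0\|e\|/\sqrt N$. So with $\varsigma=C\sigma^\circ\chi$, the mean over $X_J$ of $\mu_s(\exp(M^2/\varsigma^2))$ is at most $2$.

Let $L_1=C_1L_0$ with $C_1$ large. Call $s$ *exceptional* if $\mu_s(\exp(M^2/\varsigma^2))>e^{L_1}$. By Markov's inequality, the exceptional values in $[\sigma^\circ/2,2\sigma^\circ]$ have expected $ds/s$-measure at most $3e^{-L_1}$.

The posterior of $\sigma^2$ is a mixture of inverse gamma laws with shape $\nu/2\le N$. Hence $\log\sigma$ has posterior density at most $\sqrt N$. Together with (13), this shows that $\sigma$ is not exceptional, with high probability.

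Now condition also on the data, assuming item 1. Condition further on a non-exceptional $\sigma=s$, on $\beta_J$, on $\beta_{\partial J}=\beta^\circ_{\partial J}=0$ and on $\|e\|\le\varrho$. Since $Y-X\beta=\xi^\circ-w-e$, the law of $\beta_O$ is $\mu_s$ tilted by $\exp(-\langle w,e\rangle/s^2)$.

Item 1 gives $\|\mathsf P_Je\|\le\sqrt2M$. So the exponent of the tilt is at most $gM$ in absolute value, where $g=\sqrt2\|w\|/s^2$. By Jensen's inequality, the normalising constant of the tilt is at least $\exp(-g\varsigma\sqrt{L_1})$. Also $gM\le M^2/2\varsigma^2+g^2\varsigma^2/2$. Therefore the tilted mean of $\exp(M^2/2\varsigma^2)$ is at most $\exp(\frac32L_1+g^2\varsigma^2)$.

It follows that $M^2\le\varsigma^2(5L_1+2g^2\varsigma^2)$, except with probability $e^{-L_1}$. Using (13), we obtain
$$\|\mathsf P_Je\|\le C\sigma^\circ\chi\sqrt{L_0}+C\chi^2\|w\| .$$
On the other hand, $w=\mathsf P_J(\xi^\circ-\xi)-\mathsf P_Je$. Thus item 2 gives $\|w\|\le C\sigma^\circ\sqrt{L_0}+\|\mathsf P_Je\|$. Since $C\chi^2\le1/2$, (14) follows for this $J$. A union bound over at most $P^m$ sets completes the step.

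**Step 3: comparing the odds.** Let $\mathcal G$ be the event that items 1–3 and (14) hold. For a model $\zeta$ and $j\notin\zeta$, let $J$ be the component used to define $c_j(\zeta)$. Put
$$\tilde b_j(\zeta)=\Theta_j\big(\zeta\cap J,\ Y-X_{J^c}\beta_{J^c},\ \sigma\big).$$
This is the ratio of the posterior densities of $(\zeta+j,\beta_{J^c},\sigma)$ and $(\zeta,\beta_{J^c},\sigma)$. Hence $b_j(\zeta)$ is the posterior mean of $\tilde b_j(\zeta)$ given $\gamma=\zeta$.

On $\mathcal G$, take $\zeta=\gamma\setminus\{j\}$. Then $J$ is isolated. Write $c_j$ and $\tilde b_j$ as $p_1e^{(z^\circ)^2/2}$ and $p_1e^{z^2/2}$, with the same prefactor $p_1\in[e^{-CL_0},1]$. The $\mathbb R^N$ part of $q_j(\zeta\cap J)$ lies in the span of $X_J$ and has norm at most $1$. So (13) and (14) give
$$|z-z^\circ|\le C\chi\big(|z^\circ|+\sqrt{L_0}\big).$$
The function $z\mapsto\log\min(p_1e^{z^2/2},2P)$ is $C\sqrt{L_0}$-Lipschitz, and it is constant for $|z|\ge C\sqrt{L_0}$. Since $\chi L_0$ is small, on $\mathcal G$ we have
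$$\frac12\le\frac{\min(\tilde b_j,2P)}{\min(c_j,2P)}\le2 .\tag{15}$$

Let $\epsilon_{\mathcal D}=\mathbb P(\mathcal G^c\mid\mathcal D)$. By Markov's inequality, $\epsilon_{\mathcal D}\le P^{-2A-3}$ outside a set of datasets of probability $P^{-A}$. Fix such a dataset. The expectations below are over the two posterior draws.

**Step 4: the coupling.** By Jensen's inequality,
$$\mathbb E\big[\mathbf 1\{j\notin\gamma\}(b_j-a_j)_+\big]\le\mathbb E\big[\tilde b_j\,\mathbf 1\{j\notin\gamma,\ c_j<P,\ \tilde b_j>2c_j\}\big].$$
Because $\tilde b_j$ is a density ratio, the right side is the probability that $j\in\gamma$, $c_j(\gamma-j)<P$ and $\tilde b_j(\gamma-j)>2c_j(\gamma-j)$. By (15), this is at most $\epsilon_{\mathcal D}$.

The rates of ALG 2 are those of the wTGS process with some jumps suppressed. Couple the two processes until the first suppression. By stationarity, it occurs before time $t$ with probability at most
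$$2t\sum_j\mathbb E\big[\mathbf 1\{j\notin\gamma\}(b_j-a_j)_+\big]\le2tP\epsilon_{\mathcal D}\le P^{-A}.$$
This proves (a).

**Step 5: the cost.** Given the reference, ALG 2 is stationary. Let $n(\gamma)$ be the number of $j\notin\gamma$ with $c_j\ge P$. By (15) and $\mathbb E\sum_{j\notin\gamma}\tilde b_j=\bar k$,
$$\mathbb E\sum_{j\notin\gamma:\,c_j<P}a_j\le4\bar k+2P^2\epsilon_{\mathcal D},\qquad \mathbb E\,n(\gamma)\le2\bar k/P+P\epsilon_{\mathcal D}.$$
The first quantity is the rate of those addition proposals that need an evaluation. Deletion proposals arrive at rate $\bar k$ and need two evaluations each.

The edge between $\gamma$ and $\gamma-i$ is crossed at rate at most $\pi(\gamma)$ in each direction. On $\mathcal G$, a crossing recomputes at most $dm$ local odds, and $n(\gamma-i)\le n(\gamma)+dm$. So Step 3 of ALG 2 makes evaluations at rate at most
$$3dm\bar k+3P^2\epsilon_{\mathcal D}+2P\,\mathbb E\,n(\gamma).$$
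The total rate is at most $(10+3dm)\bar k+7P^2\epsilon_{\mathcal D}$. The start takes at most $2P$ evaluations. This proves (b). ∎
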